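# Online Linear Prediction with One Weight Update per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Online coordinate descent changes only a few decision variables in each round. Its known regret bounds grow polynomially with the dimension $n$, so they say little about the very large linear models for which it was designed.

We determine the minimax regret of online linear prediction when at most $k$ weights may change per round and each example is revealed in full after the prediction. For convex Lipschitz losses, such as the hinge loss, and $T$ examples fixed in advance, it is
$$\Theta\Big(\sqrt T\,\Big(1+\frac{\log(2N)}{\sqrt k}\Big)\Big),\qquad N=\min\{\lceil n/k\rceil,T\}.$$
Thus one update per round gives regret $O(\sqrt T\log T)$ in every dimension, and the logarithm is necessary. For smooth losses, such as the logistic loss, one update per round attains the bound of online gradient descent plus $O(\log^2(2N))$. We also determine the minimax regret against adaptive adversaries and for deterministic methods. When $T\ge n$, the number of updates per round needed for regret $O(\sqrt T)$ on Lipschitz losses is $\Theta(\log^2n)$, $\Theta(\sqrt n)$ and $\Theta(n)$ in the three settings.

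## Contents

1 Introduction · 2 Preliminaries · 3 Multiscale Coordinate Method · 4 Lower Bounds · 5 Conclusion

## 1 Introduction

Linear models for text and similar data have a huge number of weights and are often trained while in use. Online gradient descent [17] has dimension-free regret, but one example may make it rewrite every weight. This is costly when each change has to be sent to replicas or written to slow memory. Coordinate methods avoid this cost by changing a few weights at a time.

This paper studies the online problem
$$\min_{\|x\|\le X}\ \sum_{t=0}^{T-1}f^t(x),\qquad f^t(x)=\ell_t(\langle a^t,x\rangle),\tag{1}$$
where $\|a^t\|\le1$ and each $\ell_t:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz. It includes support vector machines, logistic regression and least absolute deviations.

Our starting point is the source paper [14], which carried Nesterov's random coordinate descent [10] over to online optimization and tested it on linear prediction, including a problem with 332,440 weights. Related methods are analyzed in [8, 9, 15]. These methods have regret $O(\sqrt T)$, but with one coordinate per round the hidden factor is polynomial in $n$. Lazy methods instead replace the whole vector at rare times. With $S$ replacements in expectation, they achieve regret $\tilde O(\sqrt T+\sqrt n\,T/S)$ [2]. This is $\tilde O(\sqrt T+n^{3/2}/k)$ for an average of $k$ changed weights per round. For updates sent through a worst-case compressor, a polynomial dependence on the compression ratio is unavoidable [16].

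We ask how many weights really have to change. We let the method read each example in full and compute freely, and restrict only the changes to the vector with which it predicts. This differs from the coordinate methods above, which also restrict the derivatives that they use. Put
$$N=\min\{\lceil n/k\rceil,T\},\qquad \Lambda=\frac{\log^2(2N)}{k}.$$
We prove that the minimax regrets are as follows, up to absolute constants, for all $1\le k\le n$ and $T\ge1$.

| Setting | Minimax regret |
|---|---|
| Oblivious adversary | $GX\sqrt{T(1+\Lambda)}$ |
| Oblivious adversary, $\beta$-Lipschitz $\ell_t'$ | $GX\sqrt T+\min\{GX\sqrt{\Lambda T},\ \beta X^2\Lambda\}$ |
| Adaptive adversary | $GX\sqrt{T(1+N/k)}$ |
| Deterministic method | $GX\sqrt{NT}$ |

The method keeps an internal vector and predicts with an unbiased random copy of it. Recent movements of the internal vector are represented by few sampled coordinates, and older movements by many. The internal vector is pulled toward its own past values, which produces negative terms in its regret. These terms pay for the variance of the copy.

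Several ingredients have earlier sources. The estimator is the $\ell_2$-sampling used by Clarkson, Hazan and Woodruff [7]. Dyadic merging with the work spread over time comes from dynamic data structures [4, 11]. An exact internal model with a compressed public copy appears in [13], and a pull toward an earlier point is used to cancel variance in [3]. The signal in our main lower bound is a variant of the fractal sequences of Panigrahy and Popat [12]. The deterministic lower bound adapts the orthogonality argument of [1, 6].

Section 2 defines the model. Section 3 presents the method and its regret analysis. Section 4 proves the matching lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $l_1$ norms, $e_i$ for the $i$th unit vector, and $\mathbf 1$ for the vector of ones. Logarithms have base 2, and $\operatorname{sgn}(0)=0$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

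## 2 Preliminaries

### 2.1 Online Prediction with Sparse Updates

A *$k$-sparse method* starts at $x^0=0$. In round $t$ it commits to $x^t\in\mathbb R^n$, then observes $(a^t,\ell_t)$ and pays $f^t(x^t)$. On every execution, $x^t$ and $x^{t-1}$ differ in at most $k$ coordinates. A randomized method is assumed to have integrable iterates. The regret is
$$R(T)=\sum_{t=0}^{T-1}f^t(x^t)-\min_{\|u\|\le X}\sum_{t=0}^{T-1}f^t(u).$$

**Assumption 1.** *We have $\|a^t\|\le1$, and $\ell_t$ is convex and $G$-Lipschitz with a $\beta$-Lipschitz derivative. The value $\beta=\infty$ is allowed and means that no differentiability is required.*

An *oblivious* adversary fixes the examples in advance. An *adaptive* adversary chooses $(a^t,\ell_t)$ knowing $x^0,\dots,x^{t-1}$. Let $V_{\rm obl}$ and $V_{\rm ad}$ be the corresponding minimax values of $E[R(T)]$. Let $V_{\rm det}$ be the minimax value for deterministic methods.

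Only the comparator is confined to the ball, and this is necessary for a dimension-free result. Indeed, take $a^t=\mathbf 1/\sqrt n$ and $\ell_t(z)=G|z-X|$. Then $|\langle a^t,x^t\rangle|\le\sqrt{kT/n}\,\|x^t\|$. A method confined to the ball therefore has regret at least $GXT/2$ when $n\ge4kT$.

Our benchmark is the standard constant-stepsize form of Zinkevich's bound.

**Theorem 1** ([17]). *Let $\eta=X/(G\sqrt T)$. The iteration $x^{t+1}=x^t-\eta g^t$ with $x^0=0$ and $g^t\in\partial f^t(x^t)$ satisfies $R(T)\le GX\sqrt T$.* □

By comparison, when each coordinate is updated with probability $k/n$, the bound of [14, Theorem 3] has order $(n/k)GX\sqrt T$.

### 2.2 Sampling a Vector

For $v\neq0$, draw an index $i$ with probability $v_i^2/\|v\|^2$ and form $(\|v\|^2/v_i)e_i$. An *$h$-sketch of $v$* is the average of $h$ independent vectors of this kind. The sketch of $0$ is $0$.

**Lemma 1** (cf. [7]). *An $h$-sketch $Z$ of $v$ has at most $h$ nonzero coordinates. Moreover, $E[Z]=v$ and $\operatorname{Var}\langle a,Z\rangle\le\|a\|^2\|v\|^2/h$ for every fixed $a$.*

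*Proof.* One sample has mean $\sum_iv_ie_i=v$. Its inner product with $a$ has second moment $\|v\|^2\sum_{i:v_i\ne0}a_i^2$. Averaging divides the variance by $h$. □

## 3 Multiscale Coordinate Method

### 3.1 Algorithm

If $k\ge3$, put $h=\lfloor k/3\rfloor$, and otherwise put $h=1$. Thus $h\ge k/5$. All sketches below are independent $h$-sketches. Split the coordinates into $m=\lceil n/h\rceil$ groups of size at most $h$, numbered from $0$. Put
$$J=\lceil\log\min\{m,T\}\rceil,\qquad P=4J+4,\qquad K=165P^2/h.$$
Since $\min\{m,T\}\le5N$, we have $K=O(\Lambda)$.

**The internal vector.** Consider weights $\nu_{st}\ge0$ for $0\le s<t\le T$. Their *congestion* is $\max_c\sum_{s\le c<t}\nu_{st}$. Suppose that it is at most $K$, and let $\eta,\alpha>0$. Set $\mu_{st}=2\alpha\nu_{st}$ for $t\ge s+2$, and define $\mu_{c,c+1}$ by
$$\sum_{s\le c<t}\mu_{st}=\frac1\eta+2\alpha K\qquad(0\le c<T).\tag{2}$$
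Then $\mu_{c,c+1}\ge1/\eta+2\alpha\nu_{c,c+1}$. Given vectors $g^t$, define
$$y^0=0,\qquad y^t=\frac{\sum_{s<t}\mu_{st}y^s-g^{t-1}}{\sum_{s<t}\mu_{st}},\qquad Q_t=\sum_{s<t}\nu_{st}\|y^t-y^s\|^2.\tag{3}$$

We use the following weights. Let $A_j(t)$ be the set of nonnegative multiples $s$ of $P2^j$ with $t-5P2^j<s\le t$, and put
$$\nu_{st}=\frac1h\Big(4P\,1_{\{s\in A_0(t)\}}+28\sum_{j=0}^J2^{-j}1_{\{s\in A_j(t)\}}\Big).\tag{4}$$
For fixed $c$ and $j$, at most $(5+4+3+2+1)P2^j$ pairs satisfy $s\le c<t$ and $s\in A_j(t)$. The congestion of (4) is therefore at most $(60P^2+420P(J+1))/h=K$.

**The buffer.** For $0\le j\le J$, an *interval of level $j$* is $I=(q-2^j,q]$, where $q$ is a positive multiple of $2^j$. Put
$$\Delta_I=y^{Pq}-y^{P(q-2^j)}.$$
The interval $I$ owns $2^j$ sketches of $2^{-j}\Delta_I$.

The buffer is a collection of sketches, initially empty. It performs one step at each time $\tau\ge0$. The times $Pp,\dots,Pp+P-1$ form *period $p$* and are called its slots $0,\dots,P-1$. The steps of period $p$ are as follows.

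- **Slot $0$.** If $p\ge1$, insert the sketch owned by $(p-1,p]$.
- **Slots $4j-3,\dots,4j$, for $1\le j\le J$.** Suppose that an interval $I$ of level $j$ ends at $q$ with $q+2^{j-1}\le p<q+2^j$. Perform an *exchange*: remove one sketch of the left half of $I$, insert two sketches of $I$ one at a time, and remove one sketch of the right half. If there is no such $I$, do nothing.
- **Slot $4J+1$.** *Clean* group $p\bmod m$: in every stored sketch of level $J$, replace the coordinates in this group by their expected values.
- **Slots $P-2$ and $P-1$.** Do nothing.

Let $v^\tau$ be the sum of the buffer after step $\tau$. Let $\bar v^\tau$ be the same sum with each sketch replaced by its mean. Both can be computed from $y^0,\dots,y^\tau$ and the random draws. Both are $0$ for $\tau<0$.

**The prediction.** Put $M=1$ if $k\ge3$, and $M=P$ otherwise.

> **Algorithm 1** Multiscale Coordinate Method
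>
> **Input:** $\eta,\alpha>0$. Set $x^0=y^0=0$. Draw $\phi$ uniformly from $\{0,\dots,M-1\}$.
>
> **for** $t=1,\dots,T-1$ **do**
>
> 1. Select $g^{t-1}\in\partial f^{t-1}(y^{t-1})$ by a deterministic rule. Compute $y^t$ by (3) with the weights (4).
> 2. Advance the buffer to time $t-\phi$.
> 3. If $t-\phi\equiv P-2\pmod M$, draw a fresh sketch $C^t$ of $\sum_{r=0}^{M-1}(y^t-\bar v^{t-r})$ and set $x^t=v^{t-\phi}+C^t$. Otherwise set $x^t=v^{t-\phi}$.
>
> **end for**

Each buffer step changes at most $h$ coordinates. If $k\ge3$, a round consists of a buffer step, the removal of $C^{t-1}$ and the insertion of $C^t$. It changes at most $3h\le k$ coordinates. If $k\le2$, the correction enters and leaves in the two idle slots, so at most one coordinate changes per round. Hence Algorithm 1 is $k$-sparse.

### 3.2 Regret Analysis

We begin with the negative terms. The proof uses the quadratic case of the three-point identity [5].

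**Lemma 2.** *For any weights of congestion at most $K$, any vectors $g^t$ and any $u$, the sequence (3) satisfies*
$$\sum_{t=0}^{T-1}\big(\langle g^t,y^t-u\rangle+\alpha Q_t\big)\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_{t=0}^{T-1}\|g^t\|^2+\alpha K\|u\|^2.$$

*Proof.* By (3), $g^{t-1}=\sum_{s<t}\mu_{st}(y^s-y^t)$. Hence
$$2\langle g^{t-1},y^t-u\rangle=\sum_{s<t}\mu_{st}\big(\|y^s-u\|^2-\|y^t-u\|^2-\|y^t-y^s\|^2\big).$$
Subtracting consecutive equations in (2) gives $\sum_{s<t}\mu_{st}=\sum_{s>t}\mu_{ts}$ for $0<t<T$. When we sum over $t=1,\dots,T$, the intermediate distances to $u$ therefore cancel. Using the lower bound on $\mu_{t-1,t}$, we obtain
$$\sum_{t=1}^T\langle g^{t-1},y^t-u\rangle\le\Big(\frac1{2\eta}+\alpha K\Big)\|u\|^2-\alpha\sum_{t=1}^TQ_t-\frac1{2\eta}\sum_{t=1}^T\|y^t-y^{t-1}\|^2.$$
Now add the inequalities $\langle g^{t-1},y^{t-1}-y^t\rangle\le\frac\eta2\|g^{t-1}\|^2+\frac1{2\eta}\|y^t-y^{t-1}\|^2$, and note that $Q_0=0\le Q_T$. □

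In the rest of this subsection the adversary is oblivious, so the sequence $y^t$ is deterministic.

**Lemma 3.** *The buffer has the following properties at times $\tau<T$.*

*(i) Every exchange finds the sketches that it must remove.*

*(ii) The sketches of an interval of level $j$ ending at $q$ are inserted no earlier than period $q$. They are removed or completely cleaned before period $q+3\cdot2^j$.*

*(iii) For $\tau\ge0$, we have $\bar v^\tau=y^{P\lfloor\tau/P\rfloor}+o^\tau$, where $o^\tau=0$ outside exchanges. Over an exchange that removes sketches with means $b$ and $b'$, we have $\sum\|o^\tau\|^2\le\frac32(\|b\|^2+\|b'\|^2)$.*

*Proof.* An interval of level $j$ ending at $q$ has its sketches inserted during periods $q,\dots,q+2^j-1$. For $j\ge1$, both of its halves are thus complete before period $q+2^{j-1}$. Its $2^{j-1}$ exchanges remove exactly their sketches. This proves (i).

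If $j<J$, the parent interval ends no later than $q+2^j$, so its exchanges finish before period $q+3\cdot2^j$. If an interval of level $J$ is used at all, then $2^J<T$, and so $m\le2^J$. Each of its sketches is completely cleaned within $m$ periods of its insertion. This proves (ii).

Slot $0$ of period $p\ge1$ adds $y^{Pp}-y^{P(p-1)}$ to the mean, and cleaning preserves the mean. In an exchange, each inserted sketch has mean $(b+b')/2$. The four successive offsets are therefore $-b$, $(b'-b)/2$, $b'$ and $0$. This proves (iii). □

The next proposition shows that $Q_t$ controls the error of the prediction in every fixed direction.

**Proposition 1.** *For each $t$ and each fixed $a$ with $\|a\|\le1$,*
$$E[x^t]=y^t,\qquad E\langle a,x^t-y^t\rangle^2\le Q_t.$$

*Proof.* Put $S_j=\sum_{s\in A_j(t)}\|y^t-y^s\|^2$. Call an interval $(q-2^j,q]$ *recent* if both $Pq$ and $P(q-2^j)$ belong to $A_j(t)$. Each point is an endpoint of at most two intervals of a given level, so
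$$U:=\sum_{j=0}^J\ \sum_{I\text{ recent, of level }j}2^{-j}\|\Delta_I\|^2\le4\sum_{j=0}^J2^{-j}S_j.$$
Note that $U$ is the sum of the squared norms of the means of all sketches owned by recent intervals.

Let $t-P<\tau\le t$. If $\tau$ lies in one of the periods $q,\dots,q+3\cdot2^j-1$, then
$$Pq\le t<P(q+3\cdot2^j+1)\le P(q-2^j)+5P2^j.$$
By Lemma 3(ii), every sketch that is still random in $v^\tau$ therefore belongs to a recent interval. So does every sketch removed in the period of $\tau$. Apply Lemma 1 to each sketch, restricting $a$ to the coordinates not yet cleaned in it. By independence,
$$\operatorname{Var}\langle a,v^\tau\rangle\le U/h.\tag{5}$$

Put $d_r=y^t-\bar v^{t-r}$ for $0\le r<M$. For $\tau$ as above, $\max\{0,P\lfloor\tau/P\rfloor\}$ belongs to $A_0(t)$. Each sketch is removed at most once, so Lemma 3(iii) gives
$$D:=\sum_{r=0}^{M-1}\|d_r\|^2\le2PS_0+3U.\tag{6}$$

Exactly one value $r^*$ of $\phi$ triggers the correction in round $t$. The conditional mean of $x^t-y^t$ given $\phi=r$ is $-d_r$ if $r\neq r^*$. It is $\sum_{r\neq r^*}d_r$ if $\phi=r^*$. These vectors average to zero, which proves the first claim.

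Their mean squared norm is at most $\sum_{r\ne r^*}\|d_r\|^2$ by the Cauchy–Schwarz inequality. This is at most $D/h$, because either $M=1$ or $h=1$. By (5) and Lemma 1, the average conditional variance of $\langle a,x^t\rangle$ is at most
$$\frac Uh+\frac1{Mh}\Big\|\sum_rd_r\Big\|^2\le\frac{U+D}h.$$
Adding the two contributions and using (6) and (4), we get
$$E\langle a,x^t-y^t\rangle^2\le\frac{U+2D}h\le\frac{4PS_0+7U}h\le Q_t.\qquad\square$$

We can now bound the regret.

**Theorem 2.** *Suppose that Assumption 1 holds and the adversary is oblivious. With $\eta=X/(G\sqrt T)$ and a suitable $\alpha$, Algorithm 1 satisfies*
$$E[R(T)]\le GX\sqrt T+\min\Big\{GX\sqrt{KT},\ \frac{\beta X^2K}2\Big\},\qquad K=O(\Lambda).$$

*Proof.* By convexity and Lemma 2, every $u$ with $\|u\|\le X$ satisfies
$$\sum_t\big(f^t(y^t)-f^t(u)+\alpha Q_t\big)\le GX\sqrt T+\alpha KX^2.\tag{7}$$
The Lipschitz property and Proposition 1 give
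$$E[f^t(x^t)]-f^t(y^t)\le G\sqrt{Q_t}\le\alpha Q_t+\frac{G^2}{4\alpha}.$$
Taking $\alpha=\frac G{2X}\sqrt{T/K}$ proves the first bound.

If $\beta<\infty$, expand $\ell_t$ at $\langle a^t,y^t\rangle$. The linear term has mean zero, so $E[f^t(x^t)]-f^t(y^t)\le\beta Q_t/2$. Taking $\alpha=\beta/2$ proves the second bound. □

For the hinge loss and $k=1$, the regret is $O(X\sqrt T\log(2N))$. For the logistic loss it is $X\sqrt T+O(X^2\log^2(2N))$, with the same leading constant as Theorem 1. The analysis also gives a confidence bound and a mistake bound.

**Corollary 1.** *Let $0<\delta<1$ and $\alpha=\frac G{2X}\sqrt{T/(K\delta)}$. In the setting of Theorem 2, $R(T)\le GX\sqrt T\,(1+\sqrt{K/\delta})$ with probability at least $1-\delta$.*

*Proof.* Put $Q=\sum_tQ_t$. By Markov's inequality, $\sum_t\langle a^t,x^t-y^t\rangle^2\le Q/\delta$ with probability at least $1-\delta$. On this event,
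$$\sum_t\big(f^t(x^t)-f^t(y^t)\big)\le G\sqrt{TQ/\delta}\le\alpha Q+\frac{G^2T}{4\alpha\delta}.$$
Combine this with (7). □

**Corollary 2.** *Suppose that fixed examples with $\|a^t\|\le1$ and labels $b^t\in\{-1,1\}$ satisfy $b^t\langle a^t,w\rangle\ge\gamma>0$ for some unit vector $w$. Then a $k$-sparse method makes at most $(4+2K)/\gamma^2$ classification mistakes in expectation.*

*Proof.* Run Algorithm 1 with $\ell_t(z)=\max\{0,1-b^tz\}^2$, $\eta=1/4$ and $\alpha=1$. Let $F=\sum_tE[f^t(x^t)]$. Since $\ell_t'$ is 2-Lipschitz, $E[f^t(x^t)]\le f^t(y^t)+Q_t$. By Jensen's inequality, $\|g^t\|^2\le4f^t(y^t)\le4E[f^t(x^t)]$. Lemma 2 with $u=w/\gamma$ now gives $F\le(2+K)/\gamma^2+F/2$. Every mistake has loss at least 1. □

### 3.3 Adaptive Adversaries and Deterministic Methods

An adaptive adversary can exploit a sketch once it has seen it. In that setting we use each sketch for one round only.

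**Theorem 3.** *Under Assumption 1, $V_{\rm det}\le GX\sqrt T\,(1+\sqrt N)$ and $V_{\rm ad}=O\big(GX\sqrt{T(1+N/k)}\big)$.*

*Proof.* Split the coordinates into $m'$ groups. Put $w^0=0$, and obtain $w^t$ from $w^{t-1}$ by copying group $t\bmod m'$ of $y^t$.

We define $y^t$ by (3) separately on each group. For a given group, let $s(t)$ be the last round up to $t$ in which it is copied, or $0$ if there is none. Use the weights $\nu_{st}=1_{\{s=s(t)\}}$, whose congestion is at most $K'=\min\{m',T\}$. Take $g^t\in\partial f^t(y^t)$ and $\eta=X/(G\sqrt T)$. Summing Lemma 2 over the groups gives, on every execution and for all $\|u\|\le X$,
$$\sum_t\big(f^t(y^t)-f^t(u)+\alpha\|y^t-w^t\|^2\big)\le GX\sqrt T+\alpha K'X^2.$$
Suppose that $E[f^t(x^t)-f^t(y^t)]\le\theta G\,E\|y^t-w^t\|$ for all $t$. Optimizing $\alpha$ as in Theorem 2 then gives $E[R(T)]\le GX\sqrt T\,(1+\theta\sqrt{K'})$.

For the deterministic bound, use groups of size at most $k$ and play $x^t=w^t$. Then $\theta=1$ and $K'=N$. This also proves the adaptive bound for $k\le2$.

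For $k\ge3$, use groups of size at most $h$, and play $w^t$ plus a fresh $h$-sketch of $y^t-w^t$. At most $3h$ coordinates change per round. Given the past, the sketch is independent of $f^t$. Lemma 1 therefore gives $\theta=h^{-1/2}$, and $K'\le5N$. □

## 4 Lower Bounds

We now show that Theorems 2 and 3 are optimal up to constants. Our random adversaries use finitely many random outcomes. By Fubini's theorem, it suffices to treat a method whose own random choices are fixed.

Hölder's inequality gives
$$E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}.\tag{8}$$
Let $\sigma$ be a vector of independent uniform signs. Since $E\langle\sigma,z\rangle^4\le3\|z\|^4$, we obtain
$$E|\langle\sigma,z\rangle|\ge\|z\|/\sqrt3.\tag{9}$$
In particular, the losses $\pm Gx_1$ with independent signs force expected regret at least $GX\sqrt{T/3}$. This proves all the lower bounds below when $N<32$, so **we assume $N\ge32$**. Note also that $N\le2n/k$.

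Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. A *median* of a vector is a number $c$ such that at least $n/2$ coordinates are $\ge c$ and at least $n/2$ are $\le c$.

**Lemma 4.** *Let $c$ be a median of $x'$, and let $x$ differ from $x'$ in at most $n/4$ coordinates. Then*
$$\|x-c\mathbf 1\|\le3\|\Pi x\|,\qquad\|x-c\mathbf 1\|_1\le5\min_\theta\|x-\theta\mathbf 1\|_1.$$

*Proof.* For any $\theta$, at least $n/4$ coordinates satisfy $|x_i-\theta|\ge|c-\theta|$. Hence $\|(c-\theta)\mathbf 1\|_p\le4^{1/p}\|x-\theta\mathbf 1\|_p$ for $p=1,2$. Apply the triangle inequality and minimize over $\theta$. □

### 4.1 Oblivious Adversaries

The adversary sends a weakly predictable signal in the direction $\mathbf 1$, and charges the method for leaving that direction.

Put $J=\lfloor\log N\rfloor-4\ge1$ and $B=2^{J+1}$, reusing the letter $J$. Then $B\le T$ and $kB\le n/4$. Divide time into $\lfloor T/B\rfloor$ *epochs* of length $B$, and use zero losses in the remaining rounds. The first half of an epoch is *quiet* and the second half is *active*.

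Let $0<\kappa\le10^{-4}G$ and $\lambda=\kappa/\sqrt k$. Attach an independent uniform sign $\varepsilon_t$ to each active round. For each $j=0,\dots,J-1$, cut the active halves into pieces of length $2^{j+1}$. On the second half of a piece, put
$$\xi_{t,j}=\lambda2^{-j/2}\operatorname{sgn}\Big(\sum_{s\text{ in the first half of the piece}}\varepsilon_s\Big).$$
In all other rounds put $\xi_{t,j}=0$. The *signal* is $\xi_t=\sum_j\xi_{t,j}$. Since $\sum_{j\ge0}2^{-j/2}<4$, we have $|\xi_t|\le G$.

Let $H$ be the Huber function, equal to $\beta z^2/2$ for $|z|\le G/\beta$ and to $G|z|-G^2/(2\beta)$ otherwise. For $r\ge0$ put $\Psi(r)=\min\{\beta r^2,Gr\}$, so that $H(r)\ge\Psi(r)/2$. If $\beta=\infty$, read $H(z)=G|z|$, $\Psi(r)=Gr$ and $1/\beta=0$.

In each round of an epoch, an independent fair coin selects one of the losses
$$\xi_t\langle\mathbf 1/\sqrt n,x\rangle,\qquad H\big(\langle\Pi\sigma^t/\sqrt n,x\rangle\big),\tag{10}$$
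where $\sigma^t$ is a fresh vector of uniform signs. Both satisfy Assumption 1. Let $\mathcal F_t$ be generated by all random choices of rounds before $t$. Both $x^t$ and $\xi_{t,j}$ are $\mathcal F_t$-measurable.

We first show that the $J$ scales of the signal reinforce each other.

**Lemma 5.** *The sum $Y=\sum_t\xi_t$ satisfies $E|Y|\ge\lambda J\sqrt T/128$.*

*Proof.* Let $T'\ge T/4$ be the number of active rounds, and put $Y_j=\sum_t\xi_{t,j}$. This is a sum of $T'/2^{j+1}$ independent symmetric variables bounded by $\lambda2^{j/2}$. Hence $EY_j^4\le\lambda^4T'^2$, and Minkowski's inequality gives $(EY^4)^{1/4}\le\lambda J\sqrt{T'}$. On the other hand, (9) gives
$$E\Big[Y_j\sum_t\varepsilon_t\Big]\ge\frac{T'}{2^{j+1}}\,\lambda2^{j/2}\sqrt{2^j/3}\ge\frac{\lambda T'}4.$$
Summing over $j$ and using the Cauchy–Schwarz inequality, we get $(EY^2)^{1/2}\ge\lambda J\sqrt{T'}/4$. Now apply (8). □

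In contrast, the gain that a sparse method can extract from the signal has a bound with no factor $J$.

**Lemma 6.** *Fix an epoch. Let $z^t\in\mathbb R^n$ be $\mathcal F_t$-measurable and change in at most $k$ coordinates per round. Then, summing over the epoch,*
$$E\sum_t\Big(\xi_t\langle\mathbf 1,z^t\rangle+\frac{\Psi(\|z^t\|)}{72}\Big)\ge-\frac{2\cdot10^4\kappa^2B}\beta.$$

*Proof.* Let $W_{t,j}=E[\sum_{s\ge t}\xi_{s,j}\mid\mathcal F_t]$, where the sum stops at the end of the epoch. Pieces that have not begun have conditional mean zero. Hence
$$|W_{t,j}|\le\lambda2^{j/2},\qquad\xi_{t,j}=E[W_{t,j}-W_{t+1,j}\mid\mathcal F_t].\tag{11}$$
Moreover, $W_{t,j}=0$ in the quiet half and just after the last round of the epoch.

A *run* of coordinate $i$ is a maximal interval of rounds in the epoch on which $z_i^t$ is constant. We ignore runs with value zero. A run is *old* if it contains the first round of the epoch, and *new* otherwise. If $t$ lies in a new run of $i$ that starts at $s$, put
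$$\rho_{i,t}=\min_{s\le s'\le t}\|z^{s'}\|>0,\qquad L_{i,t}=\frac1{288}\min\Big\{\beta,\frac G{\rho_{i,t}}\Big\}.$$
Call the term $z_i^t\xi_{t,j}$ *small* if the run is new and $\lambda2^{-j/2}\le L_{i,t}|z_i^t|/4$. This classification is $\mathcal F_t$-measurable. By (11), we may replace every other term by $z_i^t(W_{t,j}-W_{t+1,j})$ without changing the expectation. We now bound three groups of terms on every outcome.

*Small terms.* By the geometric series, the absolute values of the small terms of round $t$ sum to at most $\sum_iL_{i,t}(z_i^t)^2$. Here $i$ ranges over the coordinates in new runs. Order these coordinates as $i_1,i_2,\dots$ by increasing $\rho_{i,t}$. Let $b_r$ be the norm of the restriction of $z^t$ to $i_1,\dots,i_r$, with $b_0=0$.

Let $s$ be the last round up to $t$ with $\|z^s\|\le\rho_{i_r,t}$. The current run of each of $i_1,\dots,i_r$ contains a round up to $t$ with this property, and so it contains $s$. Therefore $b_r\le\|z^s\|\le\rho_{i_r,t}$, and
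$$\sum_i\frac{(z_i^t)^2}{\rho_{i,t}}\le\sum_r\frac{b_r^2-b_{r-1}^2}{b_r}\le2\|z^t\|.$$
Thus the small terms of round $t$ contribute at most $\Psi(\|z^t\|)/144$ in absolute value.

*Other terms of new runs.* Consider a new run of $i$ with value $z$ that starts at $s$. Along it, $L_{i,t}$ is nondecreasing. For each $j$, the terms that are not small therefore form an initial segment of the run. They telescope to at most $2\lambda2^{j/2}|z|$ in absolute value. The segment is empty unless $2^{j/2}<4\lambda/(L_{i,s}|z|)$. Summing over $j$ gives at most
$$\frac{32\lambda^2}{L_{i,s}}\le9216\,\lambda^2\Big(\frac1\beta+\frac{\|z^s\|}G\Big).$$
At most $k$ new runs start in each round, and $9216\kappa\le G$. The total is therefore at most $\sum_t\big(9216\kappa^2/\beta+\kappa\|z^t\|\big)$.

*Old runs.* The terms of an old run with value $z$ telescope to zero unless a change in the active half ends it. In that case they give at most $4\lambda2^{J/2}|z|$ in absolute value. There are at most $k2^J$ such runs, and all of them cover the $2^J$ quiet rounds. By the Cauchy–Schwarz inequality, their total is at most
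$$4\lambda2^{J/2}\sqrt{k2^J}\min_{t\text{ quiet}}\|z^t\|\le4\kappa\sum_t\|z^t\|.$$

Finally, $5\kappa r\le\Psi(r)/144+900\kappa^2/\beta$ for all $r\ge0$. This follows from $5\kappa\le G/144$ when $\Psi(r)=Gr$, and by completing the square otherwise. Adding the three groups proves the lemma. □

**Theorem 4.** *For every $\beta\in(0,\infty]$,*
$$V_{\rm obl}=\Theta\Big(GX\sqrt T+\min\{GX\sqrt{\Lambda T},\ \beta X^2\Lambda\}\Big).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, use the losses (10).

Fix an epoch. Let $c$ be a median of its first iterate, and put $z^t=(x^t-c\mathbf 1)/\sqrt n$. The first loss in (10), evaluated at $x^t$, equals $c\sqrt n\,\xi_t+\xi_t\langle\mathbf 1,z^t\rangle$. Here $E[c\,\xi_t]=0$, because $c$ is determined before the epoch. By Jensen's inequality, (9) and Lemma 4, the second loss has conditional mean at least
$$H\big(\|\Pi x^t\|/\sqrt{3n}\big)\ge H(\|z^t\|/6)\ge\Psi(\|z^t\|)/72.$$
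Each loss is selected with probability $1/2$. By Lemma 6, the expected total loss of the method is at least $-10^4\kappa^2T/\beta$.

The comparator $u=-X\operatorname{sgn}(Y)\mathbf 1/\sqrt n$ pays nothing for the second loss. It is independent of the coins, so its expected total loss is $-XE|Y|/2$. Lemma 5 now gives
$$E[R(T)]\ge\frac{\kappa XJ}{256}\sqrt{\frac Tk}-\frac{10^4\kappa^2T}\beta.$$
Choose $\kappa=\min\{10^{-4}G,\ 10^{-7}\beta XJ/\sqrt{kT}\}$. The right side is then
$$\Omega\big(\min\{GXJ\sqrt{T/k},\ \beta X^2J^2/k\}\big).$$
Since $J=\Omega(\log(2N))$ and $V_{\rm obl}\ge GX\sqrt{T/3}$, the theorem follows. □

### 4.2 Adaptive Adversaries and Deterministic Methods

The last theorem shows that the logarithmic dependence on $n$ needs both randomization and an oblivious adversary.

**Theorem 5.** *For $\beta=\infty$, we have $V_{\rm ad}=\Theta\big(GX\sqrt{T(1+N/k)}\big)$. For every $\beta$, we have $V_{\rm det}=\Theta(GX\sqrt{NT})$.*

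*Proof.* The upper bounds are Theorem 3. For the lower bounds, use epochs of length $B=\lfloor N/8\rfloor$ and zero losses in the remaining rounds. Again $kB\le n/4$.

*Adaptive adversaries.* Give each epoch an independent uniform sign $\varepsilon$, and put $\lambda=G/(52\sqrt k)$. Let $s^t$ equal $1$ on the $\lfloor n/2\rfloor$ largest coordinates of $x^{t-1}$, equal $-1$ on the $\lfloor n/2\rfloor$ smallest, and equal $0$ on the middle one if $n$ is odd. Ties are broken by index, and $x^{-1}=0$. In round $t$, select one of the losses
$$\lambda\varepsilon\langle\mathbf 1/\sqrt n,x\rangle,\qquad G|\langle\Pi\sigma^t/\sqrt n,x\rangle|,\qquad G|\langle s^t/\sqrt n,x\rangle|$$
uniformly at random.

Let $c$ be a median of the first iterate of the epoch, and let $c'$ be a median of $x^{t-1}$. We have $\langle s^t,\mathbf 1\rangle=0$. Also $s_i^t(x_i^t-c')=|x_i^t-c'|$ for all but at most $k$ coordinates. Hence
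$$\|x^t-c'\mathbf 1\|_1\le\langle s^t,x^t\rangle+2\sqrt k\,\|x^t-c'\mathbf 1\|.$$
Both parts of Lemma 4 and (9) give
$$\|x^t-c\mathbf 1\|_1\le5|\langle s^t,x^t\rangle|+30\sqrt k\,\|\Pi x^t\|\le52\sqrt k\,\Big(|\langle s^t,x^t\rangle|+E_{\sigma^t}|\langle\Pi\sigma^t,x^t\rangle|\Big).$$
The conditional means of the three losses at $x^t$ therefore sum to at least $\lambda\varepsilon c\sqrt n$, which has mean zero. So the method has nonnegative expected loss.

Multiples of $\mathbf 1$ pay only the first loss. Take the comparator $\pm X\mathbf 1/\sqrt n$ whose sign is opposite to the sum of the epoch signs. By (9),
$$E[R(T)]\ge\tfrac13X\lambda B\sqrt{\lfloor T/B\rfloor/3}=\Omega\big(GX\sqrt{TN/k}\big).$$
Together with $V_{\rm ad}\ge GX\sqrt{T/3}$, this proves the first claim.

*Deterministic methods.* Form $\lfloor n/2\rfloor$ disjoint pairs of coordinates. At the first round $t_0$ of an epoch, choose on each pair a vector of norm $n^{-1/2}$ orthogonal to $x^{t_0}$. Orient it to have nonnegative inner product with $\sum_{s<t_0}a^s$. Let $a^t$ be the sum of these vectors over the pairs that have not changed in rounds $t_0+1,\dots,t$. Put $f^t(x)=G\langle a^t,x\rangle$. Since the method is deterministic, this sequence can be computed in advance.

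The method always has loss zero. At least $\lfloor n/2\rfloor-n/4\ge n/8$ pairs remain unchanged throughout an epoch. By the choice of orientations, $\|\sum_sa^s\|^2$ grows by at least $B^2/8$ in each epoch. Therefore
$$R(T)=GX\Big\|\sum_ta^t\Big\|\ge GXB\sqrt{\lfloor T/B\rfloor/8}=\Omega(GX\sqrt{NT}).\qquad\square$$

## 5 Conclusion

We determined the minimax regret of online linear prediction with $k$ weight changes per round. For examples fixed in advance, a single change per round costs a logarithmic factor for Lipschitz losses and at most an additive squared logarithm for smooth losses. For Lipschitz losses and $T\ge n$, the order $GX\sqrt T$ is attainable exactly when $k=\Omega(\log^2n)$. The threshold rises to $\sqrt n$ against adaptive adversaries and to $n$ for deterministic methods.

These results count changes of the weights. They do not reduce the cost of reading an example or of maintaining the internal vector. The constants have not been optimized, and the method has not been tested numerically. Two questions left open here are the minimax regret for smooth losses against adaptive adversaries, and the optimal dependence on the confidence level in Corollary 1.
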